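# BERNOULLI BANDITS WITH DISCOUNT FACTOR NEAR ONE: THE LIMIT RULE FOR AN ARBITRARY PRIOR

Claude

*Autonomous unpublished manuscript*

The success probabilities of $n$ Bernoulli arms are drawn independently from a prior $F$, and the expected discounted number of successes is to be maximized. Kelly showed that, for priors varying regularly at one, the optimal policy tends to the least failures rule as the discount factor tends to one. Here the limit is found with no regularity condition and wherever the support of $F$ ends. It is the least failures rule if and only if the support accumulates at one. Otherwise the arms are ranked by the unique monotone solutions of an undiscounted stopping equation. This ranking determines the limit up to ties, and for a generic prior there are no ties. For regularly varying priors it is also shown that the optimal policy follows the least failures rule for a time asymptotic to an explicit multiple of $\{\log 1/(1-\beta)\}^{1/2}$, where $\beta$ is the discount factor.

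*Key words and phrases.* Multi-armed bandit, Gittins index, limit rule, least failures rule, optimal stopping, test of power one.

## 1. Introduction

A bandit has $n\ge2$ arms, and successive pulls of arm $i$ give independent Bernoulli rewards with mean $\theta_i$. The means are drawn independently from a known prior $F$. One arm is pulled at each time $t=0,1,\dots$, with reward $R(t)$, and a policy is $\beta$-optimal if it maximizes $E\sum_t\beta^tR(t)$.

Kelly (1981) studied the optimal policy as $\beta\to1$, assuming that $F^*(z)=F((1-z,1])$ is positive and varies regularly at $z=0$. The limit he obtained is the least failures rule, which ranks the arms by failures, fewest first, and then by successes, most first. He also observed (his Remark 4.14) that this rule cannot be the limit if the support of $F$ ends below one. He did not determine what takes its place.

The main result of this paper, Theorem 4.2, identifies the limit for an arbitrary prior. Put
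$$b=\inf\{z:F((z,1))=0\}.$$
The limit is the least failures rule precisely when $b=1$. Suppose instead that $b<1$ and $F$ is carried by $[0,b]$, and consider the equation
$$Q(s,f)=-g(s,f)+bQ^+(s+1,f)+(1-b)Q^+(s,f+1),\tag{1}$$
where $Q^+=\max(Q,0)$ and
$$g(s,f)=\int(b-\theta)\Big(\frac{\theta}{b}\Big)^s\Big(\frac{1-\theta}{1-b}\Big)^f dF(\theta).$$
For each record $x=(s,f)$ of successes and failures, this equation has exactly one solution $Q^x$ that vanishes at $x$ and has a natural monotonicity property. For all $\beta$ near one, an arm with record $y$ is preferred to an arm with record $x$ if $Q^x(y)>0$, and the reverse holds if $Q^x(y)<0$. The theorem does not say how exact ties $Q^x(y)=0$ are broken, but we show that for a generic prior there are none.

Section 2 collects some inequalities for the Gittins index. Section 3 contains the central argument, the uniqueness theorem for (1), and the limit rule is deduced in Section 4. Section 5 returns to Kelly's setting. He proved that the time for which the optimal policy agrees with the least failures rule tends to infinity; we find its exact rate of growth.

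The closest earlier result is Kelly's, which is also the one reported in the survey of Jacko (2019). His proof estimates the rate at which each index approaches one, and this is where regular variation enters. Our proof of the limit theorem compares two arms directly and needs no rates. For arms with finitely many states, Katehakis and Rothblum (1996) obtain limit policies from Laurent expansions of the index, in the manner of Blackwell (1962). Such expansions are not available here, since the index can involve fractional powers of $1-\beta$. Chang and Lai (1987) and Brezzi and Lai (2002) give diffusion approximations to the index, and Russo (2021) relates the index of a normal arm to an upper confidence bound. These approximations do not determine the eventual order of two fixed Bernoulli records under a general prior. The limiting problem found below is related to tests of power one (Robbins, 1970), and especially to their Bayesian formulation by Lerche (1986).

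## 2. Comparison with a standard arm

Assume throughout that the support of $F$ contains at least two points of $(0,1)$. This excludes only priors carried by a set $\{0,a,1\}$, for which one success and one failure reveal the parameter.

The state of an arm is $x=(s,f)\in\mathbb Z_+^2$. Write $|x|=s+f$, $e_1=(1,0)$, $e_2=(0,1)$, $\varepsilon=1-\beta$, and
$$L_x(\theta)=\theta^s(1-\theta)^f,\qquad m(x)=\int L_x\,dF.$$
Under $P_\theta$ let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $\theta$, and let $X_t\in\mathbb Z_+^2$ count the successes and failures among the first $t$. For a stopping time $1\le\tau\le\infty$ put $W_\tau(\theta)=E_\theta\sum_{t<\tau}\beta^t$, so that $1\le W_\tau\le1/\varepsilon$. The Gittins index is
$$\nu_\beta(x)=\sup_\tau\frac{\int\theta W_\tau L_x\,dF}{\int W_\tau L_x\,dF}.$$
A policy is $\beta$-optimal if and only if, with probability one, it always pulls an arm of maximal index (Gittins, 1979; Kelly, 1981, Theorem 2.2).

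For a standard arm paying $\lambda$ per pull, define
$$U(x)=U_{\beta,\lambda}(x)=\sup_\tau\int(\theta-\lambda)W_\tau(\theta)L_x(\theta)\,dF(\theta).\tag{2}$$
This decreases in $\lambda$ and has the sign of $\nu_\beta(x)-\lambda$. Conditioning on the first pull gives
$$U(x)=\int(\theta-\lambda)L_x\,dF+\beta U^+(x+e_1)+\beta U^+(x+e_2).\tag{3}$$

The first lemma is a quantitative form of monotonicity results of Bellman (1956) and Berry and Fristedt (1979).

**LEMMA 2.1.** *Let $F$ be carried by $[0,c]$, and let $h=L_y/L_x$ be strictly increasing on $(0,c]\cap(0,1)$. Then for $0<\lambda<c$*
$$U(y)-h(\lambda)U(x)\ge\int(\theta-\lambda)\{L_y(\theta)-h(\lambda)L_x(\theta)\}\,dF(\theta)>0.\tag{4}$$
*In particular $\nu_\beta(s+1,f)>\nu_\beta(s,f)>\nu_\beta(s,f+1)$.*

**PROOF.** The integrand is nonnegative on $[0,c]$, and positive on $(0,c]\cap(0,1)$ except at $\lambda$. Multiplying it by $W_\tau\ge1$ and using (2) gives (4). Taking $\lambda=\nu_\beta(x)$ shows that $\nu_\beta(y)>\nu_\beta(x)$. The last assertion corresponds to $h=\theta$ and $h=1/(1-\theta)$. □

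In the next lemma the upper bound is Kelly's informative arm bound. The lower bound uses a variant of the stopping time in his Theorem 3.3.

**LEMMA 2.2.** *For $0<\lambda<1$,*
$$\frac{\int\{(\theta-\lambda)^+\}^2L_x\,dF}{\varepsilon(1-\lambda)}-m(x)\le U(x)\le\frac1\varepsilon\int(\theta-\lambda)^+L_x\,dF-\int(\lambda-\theta)^+L_x\,dF.\tag{5}$$
*Hence, as $\beta\to1$, $\nu_\beta(x)$ tends to the largest point of the support of $L_x\,dF$.*

**PROOF.** The upper bound follows from $1\le W_\tau\le1/\varepsilon$. For the lower bound let $Y_t=\sum_{j\le t}(\xi_j-\lambda)$ and $\tau=\inf\{t\ge1:Y_t\le0\}$.

If $\theta<\lambda$, Wald's identity gives $(\lambda-\theta)E_\theta(\tau\wedge k)\le1$ for all $k$. Hence $(\theta-\lambda)W_\tau(\theta)\ge-1$.

Now let $\theta>\lambda$. The running maximum of $Y$ rises by at most $1-\lambda$ at a time. By reversal of the increments, it rises at time $t$ with probability $P_\theta(\tau>t)$. Thus
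$$k(\theta-\lambda)\le E_\theta\max_{0\le t\le k}Y_t\le(1-\lambda)\sum_{t=1}^kP_\theta(\tau>t).$$
Letting $k\to\infty$ gives $\varepsilon W_\tau(\theta)\ge P_\theta(\tau=\infty)\ge(\theta-\lambda)/(1-\lambda)$, which proves (5).

The index never exceeds the largest point of the support. For any smaller $\lambda$, the left side of (5) is positive when $\beta$ is near one. □

## 3. The limiting stopping problem

In this section $b<1$ and $F$ is carried by $[0,b]$. Every index then tends to $b$, so a finer comparison is needed. Put $\ell_x(\theta)=L_x(\theta)/L_x(b)$, so that $g(x)=\int(b-\theta)\ell_x\,dF>0$. For a function $V$ of the state define
$$MV(x)=bV(x+e_1)+(1-b)V(x+e_2),\qquad \nabla V(x)=V(x+e_1)-V(x+e_2).$$
Equation (1) reads $Q=-g+MQ^+$. The operators $M$ and $\nabla$ commute, and
$$M^kV(x)=E_bV(x+X_k),\qquad Mg=g,\qquad \nabla g\le0.$$

For $w=(w_1,w_2)\in\mathbb Z^2$ let $S(w)=w_1-b(w_1+w_2)$, and put
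$$K=\{w:w_1\ge0,\ S(w)\ge0\}.$$
The cone $K$ contains $e_1$, $-e_2$ and $e_1-e_2$. It also contains every $w$ with $w_1+w_2\ge0$ and $S(w)\ge0$. If $w\in K\setminus\{0\}$, then $\theta^{w_1}(1-\theta)^{w_2}$ is strictly increasing on $(0,b]$, because its derivative has the sign of $w_1-\theta(w_1+w_2)$.

Call a real-valued solution $Q$ of (1) on $\mathbb Z_+^2$ *monotone* if $Q(y)\ge Q(x)$ whenever $y-x\in K$. We first show that monotonicity restricts the growth of a solution.

**LEMMA 3.1.** *Let $Q$ be a monotone solution and $V=Q^+$. Then $V(y)=O(1+|y|^2)$, and*
$$\liminf_{k\to\infty}M^k\nabla V(z)=0\qquad\text{for every state }z.$$

**PROOF.** Since $MV\le V+g$ and $Mg=g$, we have $M^kV\le V+kg$. Let
$$\kappa=\inf_{k\ge1}P_b\{S(X_k)\ge(1-b)\sqrt k\}.$$
Each of these probabilities is positive, so $\kappa>0$ by the central limit theorem. Suppose that $S(z)\ge0$, $|y|\le k$ and $S(y)\le(1-b)\sqrt k$. Then $z+X_k-y\in K$ with probability at least $\kappa$, and therefore
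$$\kappa V(y)\le V(z)+kg(z).\tag{6}$$
Taking $z=0$ and $k=1+|y|^2$ proves the first assertion.

Let $z_t=(\lceil bt\rceil,t-\lceil bt\rceil)$, so that $0\le S(z_t)<1$. For $\theta\le b$, Pinsker's inequality gives
$$\ell_{z_t}(\theta)\le\Big(\frac\theta b\Big)^{bt}\Big(\frac{1-\theta}{1-b}\Big)^{(1-b)t}\le e^{-2t(b-\theta)^2}.$$
Hence $\sqrt t\,g(z_t)\to0$ by bounded convergence.

Fix an integer $q\ge4/\kappa^2$ and put $a_t=V(z_t)/\sqrt t$. For large $t$ we may apply (6) with $z=z_t$, $y=z_{qt}$ and $k=qt$, obtaining
$$a_{qt}\le\tfrac12a_t+o(1).$$
So $a_t\to0$ along the powers of $q$. Next apply (6) with $z=z_t$, $|y|=t$ and $k=t+\lceil S(y)^2/(1-b)^2\rceil$. Along the powers of $q$, and uniformly over $|y|=t$,
$$V(y)\le o(\sqrt t)\,\{1+S(y)^2/t\}.$$
Since $S(X_t)=\sum_{j\le t}(\xi_j-b)$, exchangeability gives
$$tb(1-b)E_b\nabla V(X_{t-1})=E_b[V(X_t)S(X_t)].$$
The right side is $o(t)$ along the powers of $q$. As $\nabla V\ge0$, this proves the second assertion for $z=0$. The general case follows from
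$$P_b(X_{|z|}=z)\,M^k\nabla V(z)\le M^{k+|z|}\nabla V(0).\qquad\square$$

We next compare a monotone solution with the solution of a finite problem. Fix a state $x$, and call $\{x+z:z\in\mathbb Z_+^2,\ |z|=t\}$ *level* $t$. For $N\ge1$ let $Q_N$ equal a constant $c\ge0$ on level $N$, and define it on the earlier levels by (1). The value $Q_N(x)$ is continuous in $c$, equals $-g(x)$ at $c=0$, and tends to infinity with $c$. Choose $c$ so that $Q_N(x)=0$.

**LEMMA 3.2.** *If $Q$ is a monotone solution with $Q(x)=0$, then $Q_N\to Q$ pointwise on $x+\mathbb Z_+^2$.*

**PROOF.** On levels $0,\dots,N$ put
$$V=Q^+,\qquad V_N=Q_N^+,\qquad \Delta=Q-Q_N,\qquad D=V-V_N.$$
Then $\Delta(x)=0$, and $\Delta=MD$ on the levels before $N$. Also $D$ always lies between $0$ and $\Delta$, and
$$D^+=\min(V,\Delta^+).\tag{7}$$

Say that a function *increases* on a level if it is non-decreasing there in the number of successes. The function $V$ increases on each level. So does $V_N$, by backward induction from $\nabla g\le0$. Further, $V(x+e_1)\ge MV(x)=g(x)>0$. By monotonicity, therefore, $V(x+te_1)>0$ and $V(x+te_2)=0$ for all $t\ge1$.

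*Step 1: $D^+$ and $\Delta^+$ increase on each level.* This is a variation diminishing argument of the kind found in Karlin (1968). The claim is clear on level $N$. Suppose it holds on level $t+1$. List the values of $D$ on that level as $d_0,\dots,d_{t+1}$, in order of increasing successes. The values of $\Delta$ on level $t$ are then $\Delta_j=bd_{j+1}+(1-b)d_j$.

If $j<t$ and $\Delta_j>0$, the induction hypothesis forces $d_{j+1}>0$ and $d_j\le d_{j+1}\le d_{j+2}$. Hence $\Delta_{j+1}\ge\Delta_j$. Thus $\Delta^+$ increases on level $t$, and so does $D^+$ by (7).

*Step 2: no state has both $\Delta>0$ and $Q_N<0$.* Suppose that some state on level $t$ does; necessarily $t\ge1$. The states of that level with at least as many successes have $\Delta>0$, and those with fewer have $V_N=0$. So $D\ge0$ on level $t$, and consequently on all earlier levels.

Moreover $\Delta(x+te_1)>0$. If $1\le j\le t$ and $\Delta(x+je_1)>0$, then $D(x+je_1)>0$ by (7), and so $\Delta(x+(j-1)e_1)>0$. We arrive at $\Delta(x)>0$, a contradiction.

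It follows that $D=\Delta$ wherever $\Delta>0$, while $D\ge\Delta$ wherever $\Delta\le0$. If $Q\ge0$ then $D=Q-Q_N^+\le\Delta$. Therefore
$$D\ge\Delta\ \text{ everywhere},\qquad D=\Delta\ \text{ wherever }Q\ge0.\tag{8}$$

*Step 3: $\limsup_N\nabla D(z)\le0$ for each $z$.* Let $z$ lie on a level before $N-1$. If $V(z+e_1)=0$, then $\nabla V(z)=0$ and so $\nabla D(z)\le0$. Otherwise (8) gives
$$\nabla D(z)\le\nabla\Delta(z)=M\nabla D(z).$$
In either case $(\nabla D)^+(z)\le M(\nabla D)^+(z)$. Also $(\nabla D)^+\le\nabla V$, because $\nabla V_N\ge0$. Hence, for fixed $z$ and $k$ and all large $N$,
$$\nabla D(z)\le M^k\nabla V(z).$$
The claim follows from Lemma 3.1.

*Step 4: conclusion.* Sum the inequalities of Step 3 along level $t$. For each $z$ on that level we obtain, as $N\to\infty$,
$$D(x+te_1)-o(1)\le D(z)\le D(x+te_2)+o(1)\le o(1).$$
It remains to show that $D(x+te_1)\to0$ for each $t$. This is true for $t=0$. If it is true for $t$, then by (8)
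$$bD(x+(t+1)e_1)+(1-b)D(x+te_1+e_2)=\Delta(x+te_1)\to0.$$
Both terms on the left have nonpositive upper limits, so both tend to zero. Thus $D\to0$ everywhere, and $\Delta=MD\to0$. □

**THEOREM 3.3.** *For each state $x$ there is exactly one monotone solution $Q^x$ of (1) with $Q^x(x)=0$. For every state $y$,*
$$\lim_{\beta\to1}\frac{U_{\beta,\nu_\beta(x)}(y)}{L_y(b)}=Q^x(y).\tag{9}$$

**PROOF.** Let $Q$ and $\tilde Q$ be two such solutions. By Lemma 3.2 they agree on $x+\mathbb Z_+^2$. Equation (1) gives $|Q-\tilde Q|\le M^k|Q^+-\tilde Q^+|$ for all $k\ge1$. So, by Lemma 3.1,
$$|Q(z)-\tilde Q(z)|\le O(k^2)\,P_b\{z+X_k\notin x+\mathbb Z_+^2\}.$$
The probability decays exponentially in $k$, and uniqueness follows.

Now put $\lambda=\nu_\beta(x)$ and $u_\beta(z)=U_{\beta,\lambda}(z)/L_z(b)$. Then $u_\beta(x)=0$, and $\lambda\to b$ from below by Lemma 2.2. Equation (3) becomes
$$u_\beta(z)=-g(z)+(b-\lambda)\int\ell_z\,dF+\beta Mu_\beta^+(z).$$
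Hence $u_\beta\ge-g$ and $\beta b\,u_\beta(z+e_1)\le u_\beta(z)+g(z)$. It follows that $u_\beta(x+ke_1)$ stays bounded as $\beta\to1$, for each $k$.

If $y-z\in K$ and $h=L_y/L_z$, Lemma 2.1 gives
$$u_\beta(y)\ge\frac{h(\lambda)}{h(b)}\,u_\beta(z),\qquad\text{where }\ \frac{h(\lambda)}{h(b)}\to1.$$
For any $z$ we may take $y=x+ke_1$ with $k$ large, so $u_\beta(z)$ stays bounded too. Every sequence $\beta\to1$ therefore has a subsequence along which $u_\beta$ converges pointwise. The last two displays show that the limit is a monotone solution, and it vanishes at $x$. This proves existence, and uniqueness then gives (9). □

Write $y\succeq x$ if $Q^x(y)\ge0$. Write $y\succ x$ if the inequality is strict, and call $x$ and $y$ *tied* if $Q^x(y)=0$.

**COROLLARY 3.4.** *The relation $\succeq$ is a total preorder with strict part $\succ$. If $y-x\in K\setminus\{0\}$ then $y\succ x$.*

**PROOF.** Given $x$ and $y$, one of the inequalities $\nu_\beta(x)\le\nu_\beta(y)$ and $\nu_\beta(y)\le\nu_\beta(x)$ holds along a sequence $\beta\to1$. Since $U$ decreases in $\lambda$, (9) shows that either $Q^x\ge Q^y$ everywhere or $Q^y\ge Q^x$ everywhere. By uniqueness, $Q^x(y)=0$ if and only if $Q^x=Q^y$. Thus $y\succeq x$ if and only if $Q^x\ge Q^y$ everywhere, and the first assertion follows.

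If $y-x\in K\setminus\{0\}$, then (1) and monotonicity give $Q^x(y)\ge g(x)-g(y)>0$. □

Two distinct states that are not ranked by $K$ differ by a vector whose coordinates have the same sign. For such a pair Lemma 3.2 expresses the comparison as a limit of finite backward inductions. When $F$ has little mass just below $b$, there is also a direct formula.

**COROLLARY 3.5.** *Suppose that $\int_{[0,b)}(b-\theta)^{-1-\eta}dF<\infty$ for some $\eta>0$. Then*
$$C(x)=\inf_\tau\frac{\int_{[0,b)}(b-\theta)\,\ell_x(\theta)\,E_\theta\tau\;dF(\theta)}{P_b(\tau=\infty)}\tag{10}$$
*is finite, and $y\succeq x$ if and only if $C(y)\le C(x)$.*

**PROOF.** Let $\gamma=(1+\eta)/(2+\eta)$ and $\tau=\inf\{t\ge1:S(X_t)\le-At^\gamma\}$. By Hoeffding's inequality,
$$P_b(\tau<\infty)\le\sum_{t\ge1}\exp(-2A^2t^{2\gamma-1}),$$
which is less than one for large $A$. For $\theta<b$ the same inequality gives $P_\theta(\tau>t)\le e^{-t(b-\theta)^2/2}$ once $t\ge\{2A/(b-\theta)\}^{2+\eta}$. So $E_\theta\tau=O((b-\theta)^{-2-\eta})$, and $C$ is finite.

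For $c\ge0$ define
$$G_c(z)=\sup_\tau\Big[cP_b(\tau=\infty)-\int_{[0,b)}(b-\theta)\ell_z(\theta)E_\theta\tau\,dF\Big]\in[-g(z),c].$$
Conditioning on $\xi_1$ shows that $G_c$ solves (1). It is monotone, since $\ell_y\le\ell_z$ on $[0,b]$ when $y-z\in K$.

As a function of $c$, $G_c(z)$ is continuous and convex. It is negative at $c=0$, and positive exactly when $c>C(z)$. It therefore has the sign of $c-C(z)$. Theorem 3.3 now gives $Q^x=G_{C(x)}$, and the result follows. □

A stopping time for which the ratio in (10) is finite is a test of $\theta=b$ that has power one against $F$-almost every smaller value. The preferred arm is the one that can be so tested with the least expected regret, per unit of probability of retaining an arm with $\theta=b$.

## 4. The limit rule

We return to a general prior. The case $b=1$ rests on a single inequality.

**LEMMA 4.1.** *Let $x=(s,f)$, $z=(s+k,f)$ and $y=(s+k,f+1)$, where $k\ge0$, and let $\lambda=\nu_\beta(y)$. Then $\nu_\beta(x)>\nu_\beta(y)$ provided that*
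$$\beta^k\int(\theta-\lambda)^2L_z\,dF>(1-\lambda)\,m(x).\tag{11}$$

**PROOF.** We have $U(y)=0$ and $L_z/L_y=1/(1-\theta)$. Lemma 2.1 therefore gives
$$U(z)\ge(1-\lambda)^{-1}\int(\theta-\lambda)^2L_z\,dF.$$
Applying (3) $k$ times, and using $\theta-\lambda\ge-(1-\theta)$, we find
$$U(x)\ge\int(\theta-\lambda)\sum_{j<k}(\beta\theta)^jL_x\,dF+\beta^kU(z)\ge-m(x)+\beta^kU(z).$$
This is positive under (11). □

Define the *limit order* $\succeq$ on the states as follows.

(i) If $b=1$, then $(s',f')\succeq(s,f)$ when $f'<f$, or when $f'=f$ and $s'\ge s$.

(ii) If $b<1$ and $F(\{1\})=0$, it is the order of Corollary 3.4.

(iii) If $b<1$ and $F(\{1\})>0$, the states $(s,0)$ lie above all others and are ranked by $s$, largest first. The remaining states are ranked as in (ii), for the prior $F$ conditioned on $[0,b]$.

Let $\pi_\beta$ be any stationary Markov policy that always pulls an arm of maximal index and gives equal probabilities to arms in the same state. Let $\pi_{\lim}$ choose uniformly among the arms whose states are maximal in the limit order. In case (i), $\pi_{\lim}$ is the least failures rule $\pi_{\mathrm{LF}}$.

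**THEOREM 4.2.** *For every prior $F$, if $y\succ x$ then $\nu_\beta(y)>\nu_\beta(x)$ for all $\beta$ near one. Consequently, for each state $\mathbf x=(x_1,\dots,x_n)$ of the bandit there is a $B<1$ such that, for all $\beta\in(B,1)$:*

(a) *$\pi_\beta(\mathbf x)$ is concentrated on the arms that are maximal in the limit order;*

(b) *$\pi_\beta(\mathbf x)=\pi_{\lim}(\mathbf x)$, provided that the maximal arms are all in the same state.*

*Moreover $\pi_\beta\to\pi_{\mathrm{LF}}$ at every state if and only if $b=1$.*

**PROOF.** In case (ii), $y\succ x$ and (9) imply that $U_{\beta,\nu_\beta(x)}(y)>0$ for $\beta$ near one. This is the required inequality.

In case (i), Lemma 2.1 reduces the claim to $\nu_\beta(s,f)>\nu_\beta(s+k,f+1)$ for $k\ge0$. By Lemma 2.2, $\lambda=\nu_\beta(s+k,f+1)\to1$. The right side of (11) then tends to zero, while the left side has a positive limit.

In case (iii), the indices of the states $(s,0)$ tend to one and increase strictly with $s$. The other indices are at most $b$. They coincide with the indices for the conditioned prior, because $L_x(1)=0$ when $f\ge1$. So this case follows from case (ii).

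Statements (a) and (b) follow because $\mathbf x$ involves only finitely many comparisons. If $b=1$, no two distinct states are tied, so $\pi_\beta\to\pi_{\mathrm{LF}}$. If $b<1$, choose $k$ with $(k,1)\in K$. Then $(k,2)\succ(0,1)$ by Corollary 3.4, contrary to the least failures rule. □

**REMARK 4.3.** The condition $b=1$ says that one is an accumulation point of the support. An isolated atom at one is not enough, although it makes $F^*$ constant, and so slowly varying, near zero. Theorem 4.5 of Kelly (1981) should be read as excluding this case, which is (iii) above.

**REMARK 4.4.** When $b<1$, the limit order depends on more than $b$. If $F$ has just two atoms, $0<a<b$, then (10) is proportional to $\ell_x(a)$, and the order varies with $a$.

This example also shows that some proviso is needed in (b). If $a=1-b$, the states $(s,f)$ and $(s+1,f+1)$ have the same posterior, so $\pi_\beta$ may choose between them arbitrarily for each $\beta$. Whether the indices of two tied states can change order infinitely often as $\beta\to1$ is not settled here. The next result shows that ties are exceptional.

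Fix $b\in(0,1)$. Let $\mathcal P_b$ be the set of priors on $[0,b]$ that have $b$ in their support and charge $(0,b)$, with the weak topology. It is a $G_\delta$ subset of a compact metric space, and hence a Baire space.

**THEOREM 4.5.** *For all $F$ in a dense $G_\delta$ subset of $\mathcal P_b$, no two distinct states are tied, and so $\pi_\beta\to\pi_{\lim}$ at every state.*

**PROOF.** It suffices to show, for fixed $x\ne y$, that the priors with $Q^x(y)\ne0$ form a dense open set.

If $F_j\to F$ in $\mathcal P_b$, the corresponding functions $g$ converge pointwise. The corresponding solutions $Q^x$ are bounded at each state, as in the proof of Theorem 3.3. Each of their limit points is a monotone solution for $F$ that vanishes at $x$. By uniqueness, $Q^x(y)$ is continuous in $F$, and the set is open.

Priors with finite support are dense in $\mathcal P_b$, and Corollary 3.5 applies to them. Suppose that such a prior ties $x$ and $y$, and put $c=C(x)=C(y)$. By Corollary 3.4 we may suppose that $y$ has more successes than $x$. Let
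$$\tau=\inf\{t\ge1:Q^y(y+X_t)\le0\}.$$
Iterating (1), and using $Q^y=G_c\le c$, gives
$$\int(b-\theta)\ell_y(\theta)E_\theta(\tau\wedge k)\,dF=E_b\sum_{t<\tau\wedge k}g(y+X_t)\le cP_b(\tau>k).$$
Letting $k\to\infty$ shows that $p=P_b(\tau=\infty)>0$ and that $\tau$ attains the infimum defining $C(y)$. In particular $E_{a'}\tau<\infty$ for an atom $a'\in(0,b)$ of $F$. Since $\nabla Q^y\ge0$, a monotone coupling gives $E_a\tau\le E_{a'}\tau$ for $a<a'$.

Now add a mass $u>0$ at a point $a\in(0,a')$. This increases $C(x)$ by at least $u(b-a)\ell_x(a)$. It increases $C(y)$ by at most $u(b-a)\ell_y(a)E_{a'}\tau/p$. Since $\ell_y(a)/\ell_x(a)\to0$ as $a\to0$, a sufficiently small $a$ breaks the tie for every $u>0$. Renormalizing the prior does not affect the order, so the set is dense. □

## 5. The duration of the least failures rule

Assume now that $F^*$ varies regularly with exponent $\rho\in(0,\infty)$, as it does for every Beta prior. Then $b=1$ and $F(\{1\})=0$. Put
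$$r=\{\log1/(1-\beta)\}^{1/2}.$$
We need the index at states that grow with $r$.

**LEMMA 5.1.** *Fix $A>1$. As $\beta\to1$, uniformly over $r/A\le f\le Ar$ and $s\le Ar$,*
$$-\log\{1-\nu_\beta(s,f)\}=\frac{r^2-\log m(s,f)}{f+1+\rho}+o(1).\tag{12}$$

**PROOF.** Let $x=(s,f)$. Since $F$ charges a compact subinterval of $(0,1)$, there is a constant $B>0$ with $e^{-Bf}\le m(x)\le1$. For fixed $\lambda<1$, $F$ also charges a compact subinterval of $(\lambda,1)$. The left side of (5) is therefore at least $e^{r^2-O(r)}-1$. Hence $\delta=1-\nu_\beta(x)\to0$ uniformly.

Now take $\lambda=1-\delta$, so that $U(x)=0$. On $\{\theta\ge1-e^{-2B}\}$ we have $L_x\le e^{-2Bf}\le e^{-Bf}m(x)$. Thus, for $\beta$ near one, $\int(\lambda-\theta)^+L_x\,dF\ge\frac14e^{-2B}m(x)$. The upper bound in (5) gives
$$\tfrac14e^{-2B}\,\varepsilon m(x)\le\delta^{f+1}F^*(\delta).$$
In the lower bound in (5), restrict the integral to $(1-2\eta)\delta\le1-\theta<(1-\eta)\delta$, where $0<\eta<\frac12$. This gives
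$$\varepsilon m(x)\ge\eta^2(1-\delta)^s(1-2\eta)^f\delta^{f+1}\{F^*((1-\eta)\delta)-F^*((1-2\eta)\delta)\}.$$
Since $\rho>0$, the last factor is asymptotic to a positive multiple of $F^*(\delta)$. As $\eta$ is arbitrary, the two bounds yield
$$r^2-\log m(x)=(f+1)\log(1/\delta)-\log F^*(\delta)+o(f).$$
In particular $\log(1/\delta)=O(f)$. Regular variation then gives $-\log F^*(\delta)=\rho\log(1/\delta)+o(f)$, and (12) follows. □

Fix the reward sequences of all the arms, and run the least failures rule on them. Let $T_\beta$ be the first time at which it reaches a state where $\pi_\beta\ne\pi_{\mathrm{LF}}$. This is the time $T^1_\beta$ of Kelly's Remark 4.6. Define $J(0)=0$ and
$$J(\theta)=-\log(1-\theta)-\frac{\theta\log\theta}{1-\theta},\qquad 0<\theta<1.$$
This function is strictly increasing, since $J'(\theta)=-(1-\theta)^{-2}\log\theta$.

**THEOREM 5.2.** *Let $H=J(\max_i\theta_i)-J(\min_i\theta_i)$. With probability one,*
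$$\lim_{\beta\to1}\frac{T_\beta}{\{\log1/(1-\beta)\}^{1/2}}=\frac1{\sqrt H}\sum_{i=1}^n\frac1{1-\theta_i},$$
*where the right side is infinite if $H=0$.*

**PROOF.** With probability one, each $\theta_i$ lies in the support of $F$, is less than one, and is the limiting frequency of successes on arm $i$. If $\theta_i=0$, the arm has no successes. Fix such an outcome.

The maximum of $L_{(s,f)}$ is $\exp\{-fJ(s/(s+f))\}$ when $f\ge1$. This bounds $m(s,f)$ above, and integration over a small neighbourhood of $\theta_i$ gives a matching lower bound. More precisely, for each $\eta>0$ there is a $c<\infty$ such that
$$c^{-1}e^{-f(J(\theta_i)+\eta)}\le\int(\theta-\lambda)^2L_x\,dF\le m(x)\le c\,e^{-f(J(\theta_i)-\eta)}\tag{13}$$
for every $i$, every state $x=(s,f)$ visited by arm $i$, and every $\lambda\in[(1+\max_j\theta_j)/2,1]$.

Call the period during which the smallest number of failures is $f$ *round* $f$. By the strong law, round $f$ begins at a time asymptotic to $f\sum_i(1-\theta_i)^{-1}$. It is therefore enough to show that the first disagreement occurs in a round $f$ with $f/r\to H^{-1/2}$.

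First let $0<a<H^{-1/2}$, and consider any time in a round $f\le ar$. Suppose the rule pulls an arm in state $x=(s,f)$. By Lemma 2.1, every arm in a different state has a smaller index, except possibly an arm in a state $y=(s+k,f+1)$ with $k>0$. The last pull of such an arm was a failure, so it has visited $z=(s+k,f)$. Also $k=O(r)$, so $\beta^k\to1$ uniformly.

Put $\lambda=\nu_\beta(y)$. By Lemma 2.1, $\lambda\ge\nu_\beta(0,\lfloor ar\rfloor+1)$, and so (12) gives
$$1-\lambda\le e^{-r/a+O(1)}.$$
On the other hand, (13) gives
$$\frac{\int(\theta-\lambda)^2L_z\,dF}{m(x)}\ge c^{-2}e^{-ar(H+2\eta)}.$$
Choose $\eta$ so that $a(H+2\eta)<1/a$. Then, for $\beta$ near one, (11) holds at all the times under consideration. So the two policies agree throughout the rounds $f\le ar$.

Now suppose $H>0$. Let $a>H^{-1/2}$ and $f=\lfloor ar\rfloor$. Let arm $i$ have the smallest parameter and arm $j$ the largest. For $\beta$ near one, arm $j$ begins round $f$ with more successes than arm $i$. When the rule first pulls arm $i$ in that round, arm $i$ is therefore in a state $x=(s,f)$ and arm $j$ is in a state $y=(s',f+1)$. By (12) and (13),
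$$\log\frac{1-\nu_\beta(x)}{1-\nu_\beta(y)}=\frac{r^2}{f+2+\rho}-\frac{r^2}{f+1+\rho}+H+o(1)\longrightarrow H-\frac1{a^2}>0.$$
Thus $\pi_\beta$ does not pull arm $i$ at that state, and the policies disagree no later than round $f$. □

**REMARK 5.3.** The limit in Theorem 5.2 depends on the true parameters, but not on the prior or its exponent $\rho$. The theorem also measures how far the convergence in Theorem 4.2 is from being uniform. The least failures rule is followed for a time of order $\{\log1/(1-\beta)\}^{1/2}$, whereas the effective horizon is $1/(1-\beta)$.
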